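\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\YL}{\mathcal{Y}_L}

\title{Estimating the Sharp Variance Bound in Two-Stage Cluster Randomized Controlled Trials Can Take Exponentially Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cluster randomized controlled trial that surveys $n$ of the $N$ units in each sampled cluster, the variance of the Horvitz--Thompson estimator is only partially identified. \citet{fang} give a consistently estimable upper bound, and we ask how far it can be tightened. The limit is the sharp bound, the largest variance compatible with the distribution of the within-cluster samples in each arm. We take equal cluster sizes, outcomes in $[0,1]$, and fixed $n$, $N$ and design probabilities. First, if $2\le n<N$ and outcomes take $L$ equally spaced values, the minimax error for the normalized sharp bound with $S$ sampled clusters has order $\min\{1,\exp(\Theta(L^n))/\sqrt S\}$ for large $L$ and $S$. If $n=1$ or $n=N$, it is $O(1/\sqrt S)$ whatever $L$ is. Second, if $2\le n<N$ and outcomes range over $[0,1]$, no bound is both sharp and uniformly consistently estimable, and every bound that is estimable in this sense is dominated by another.
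\end{abstract}

\section{Introduction}\label{sec:intro}

Field experiments often assign treatment to schools or villages and then survey only some of their members. \citet{fang} derive the exact design-based variance of the Horvitz--Thompson (HT) estimator of the average treatment effect under this two-stage design. The variance involves the covariance between treated and control cluster totals, which are never seen together. When clusters are fully surveyed, the method of \citet{aronow} bounds this covariance in a way that is both sharp and consistently estimable. Fang and Ridder seek the same two properties under subsampling, and apply the method to estimated cluster totals.

We show that the two properties are in general incompatible, and we find what sharpness costs. The Fang--Ridder bound is sharp for the covariance of the estimated totals given their marginals, but it can exceed the variance of every population that fits the data. We therefore study the largest variance compatible with the distribution of the within-cluster samples in the two arms, and call it the sharp bound. It is identified by construction, and it is the pointwise infimum of the bounds that can be estimated uniformly consistently.

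Suppose that $n$ of $N$ units are surveyed in each sampled cluster, with $2\le n<N$ fixed, and that the outcome takes $L$ equally spaced values in $[0,1]$. The distribution of the within-cluster samples can be learned in total variation from $O(L^n)$ clusters. Our main result is that the sharp bound, which is a function of that distribution, requires
\[
\exp\big(\Theta(L^n)\big)
\]
clusters in the worst case for a small fixed error. This happens even when a single unit per cluster is left out. It does not happen when $n=N$ or $n=1$, where the number of clusters needed is bounded in $L$. For $2\le n<N$ and outcomes that range over $[0,1]$, we also characterize the smallest worst-case excess of an estimable bound over the sharp bound. It is positive, so the Fang--Ridder bound can be improved, and so can every estimable improvement of it.

Our paper belongs to the literature on conservative design-based inference. \citet{abadie} explain when cluster-robust standard errors are too large. \citet{harshaw} construct admissible variance bounds within the class of quadratic forms. We place no restriction on the form of the bound, and find that under subsampling this larger class can have no admissible member.

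A second literature studies what a few observations per group reveal about a population of groups. \citet{tian}, \citet{vinayak} and \citet{lee} give minimax rates for the distribution of group means with binary outcomes. That distribution is generally not identified, whereas the sharp bound is, and for binary outcomes and fixed $n$ and $N$ the sharp bound is estimable at the parametric rate. \citet{vs}, \citet{zheng} and \citet{mnewman} give conditions under which a few observations per group determine the whole mixture. Our lower bound uses populations that are determined in this sense, and measures how unstable the determination can be.

The construction has precedents in combinatorics. \citet{deloera} show that three-way tables with prescribed line sums can encode any bounded rational linear program. \citet{kalai} shows that the torsion of an $n$-dimensional simplicial complex on $L$ vertices can be as large as $\exp(\Theta(L^n))$. \citet{anewman} reaches this order by building a long chain of doubling maps and then identifying vertices, and we borrow that plan. The new difficulty is that a competing population may use any cluster at all, including the many unintended ones that appear when vertices are identified. We exclude them with a nonnegative quadratic statistic whose mean is known from pairs of units. This step is in the spirit of the additivity criterion of \citet{fishburn}.

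Throughout, clusters have equal sizes, outcomes are bounded and the design probabilities are fixed. This is a special case of the setting of Fang and Ridder, so the obstruction is present in theirs. The results concern the worst case, the constants are not optimized, and nothing here questions the coverage of their intervals.

Section \ref{sec:setup} describes the design. Section \ref{sec:variance} defines the sharp bound. Section \ref{sec:minimax} gives the minimax rate and the construction behind it. Section \ref{sec:estimators} gives estimators and treats outcomes that range over an interval. Proofs are in the Appendix.

\section{Set up}\label{sec:setup}

A population has $C$ clusters of $N$ units, with fixed potential outcomes $Y_{ci}(1)$ and $Y_{ci}(0)$. A simple random sample of $S$ clusters is drawn. Of these, $S_1$ are assigned at random to treatment and $S_0=S-S_1$ to control. Independently in each sampled cluster, a simple random sample of $n$ units is surveyed. All sampling is without replacement. Write $p=S/C$ and $q=S_1/S$. Our $N$ and $n$ are the $N_c$ and $n_c$ of \citet{fang}. Two assumptions hold throughout.

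\begin{assumption}\label{ass:design}
The integers $1\le n\le N$ and the probabilities $p\in(0,1]$ and $q\in(0,1)$ stay fixed as $C\to\infty$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
All potential outcomes lie in $[0,1]$.
\end{assumption}

The \emph{composition} of cluster $c$ in arm $d$ is the multiset $\{Y_{c1}(d),\dots,Y_{cN}(d)\}$. Let $\Gamma$ be the joint distribution of the two compositions $(z_1,z_0)$ of a randomly chosen cluster, with marginals $\Pi_1$ and $\Pi_0$. For a distribution $\Pi$ of compositions, let $Q\Pi$ be the distribution of the multiset $x$ obtained by drawing $z$ from $\Pi$ and sampling $n$ of its elements. Put
\[
Q\Gamma=\Lambda=(\Lambda_1,\Lambda_0),\qquad \Lambda_d=Q\Pi_d .
\]
The empirical distribution $\widehat\Lambda_d$ of the $S_d$ samples in arm $d$ is unbiased for $\Lambda_d$. A bar denotes the mean of a multiset, so $\bar z$ is a cluster mean and $\bar x$ is its estimate.

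We let $\Gamma$ range over all probability distributions on pairs of compositions, and reserve the word population for finite ones. Multisets are identified with sorted vectors, so the set of all $\Gamma$ is compact under weak convergence. An estimator may use all the data, including cluster and unit identifiers. The letter $K$ denotes a constant that depends only on $p$ and $q$ and may change from line to line.

\section{The Exact Variance and its Sharp Bound}\label{sec:variance}

\subsection{The exact variance}

With equal sizes, the HT estimator $\widehat\tau$ is the difference between the averages of $\bar x$ in the two arms. Let $v_d=\E_{\Pi_d}\Var(\bar x\mid z)$. Proposition 1 of \citet{fang} states that
\[
C\,\Var(\widehat\tau)=\frac{C}{C-1}\left\{\frac{\Var_{\Pi_1}(\bar z)}{pq}+\frac{\Var_{\Pi_0}(\bar z)}{p(1-q)}-\Var_\Gamma(\bar z_1-\bar z_0)\right\}+\frac{v_1}{pq}+\frac{v_0}{p(1-q)} .
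\]
By the law of total variance, $C\,\Var(\widehat\tau)=V(\Gamma)+O(1/C)$ uniformly over populations, where
\begin{align*}
V(\Gamma)&=U(Q\Gamma)-\E_\Gamma(\bar z_1-\bar z_0)^2,\\
U(\Lambda)&=\frac{\Var_{\Lambda_1}(\bar x)}{pq}+\frac{\Var_{\Lambda_0}(\bar x)}{p(1-q)}+\big(\E_{\Lambda_1}\bar x-\E_{\Lambda_0}\bar x\big)^2 .
\end{align*}
We work with the normalized variance $V$. If $n\ge2$ and $X_1,X_2$ are two distinct units drawn at random from the sample, then
\begin{equation}\label{eq:second}
\E_{\Pi}\,\bar z^2=\frac1N\,\E_{Q\Pi}X_1^2+\frac{N-1}{N}\,\E_{Q\Pi}X_1X_2 .
\end{equation}
So for $n\ge2$ the $v_d$ are functions of $\Lambda$, and the only unidentified term in $V$ is $2\E_\Gamma\bar z_1\bar z_0$.

\subsection{The sharp bound}

A \emph{variance bound} is a function $B$ with $B(Q\Gamma)\ge V(\Gamma)$ for every $\Gamma$. The smallest one is the \emph{sharp bound}
\begin{equation}\label{eq:sharp}
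\Vs(\Lambda)=U(\Lambda)-\Delta(\Lambda),\qquad
\Delta(\Lambda)=\min\big\{\E_\Gamma(\bar z_1-\bar z_0)^2:\ Q\Gamma=\Lambda\big\}.
\end{equation}
If $\Lambda$ comes from a population, this is a finite linear program with rational constraints. Its optimum is therefore attained by a population, possibly one with more clusters.

We compare $\Vs$ with two other quantities. Let $G_d$ and $F_d$ be the distribution functions of $\bar z$ under $\Pi_d$ and of $\bar x$ under $\Lambda_d$, and define
\begin{align*}
V^H(\Gamma)&=U(Q\Gamma)-\int_0^1\big(G_1^{-1}(u)-G_0^{-1}(u)\big)^2du,\\
V^{FR}(\Lambda)&=U(\Lambda)-\int_0^1\big(F_1^{-1}(u)-F_0^{-1}(u)\big)^2du+v_1+v_0 .
\end{align*}
The first is the bound of \citet{aronow} applied to the true cluster means. It is the maximum of $V$ over all couplings of $\Pi_1$ and $\Pi_0$. We call it the \emph{oracle bound}, because it need not be a function of $\Lambda$. The second, defined for $n\ge2$, is the large-sample value of the normalized Fang--Ridder estimator. For $n\ge2$,
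\[
V\le V^H\le \Vs\le V^{FR}.
\]
For the last inequality, take any $\Gamma$ with $Q\Gamma=\Lambda$ and subsample $z_1$ and $z_0$ independently. This couples $F_1$ and $F_0$ with $\E(\bar x_1-\bar x_0)^2=\E_\Gamma(\bar z_1-\bar z_0)^2+v_1+v_0$, and the quantile coupling has the smallest mean squared difference.

\begin{remark}\label{rem:example}
Let $N=3$, $n=2$, $p=1$ and $q=1/2$. Let $\Pi_1$ put mass $1/4$ on $\{0,0,0\}$ and $3/4$ on $\{0,1,1\}$, and let $\Pi_0$ put mass $3/4$ on $\{0,0,1\}$ and $1/4$ on $\{1,1,1\}$. In both arms the sample is distributed as two fair coin tosses, and $v_1=v_0=1/24$. Hence $V^H=7/18$, $\Vs=1/2$ and $V^{FR}=7/12$. No population that fits these data attains the Fang--Ridder bound.
\end{remark}

\section{Minimax Analysis}\label{sec:minimax}

Let $\YL=\{0,\frac1{L-1},\dots,1\}$ and define
\[
\mathcal R(S,L)=\inf_{\widehat V}\ \sup\ \E\big|\widehat V-\Vs(\Lambda)\big| .
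\]
The supremum is over populations of $C=S/p$ clusters with outcomes in $\YL$, and the expectation is over the design.

\begin{theorem}\label{thm:rate}
Suppose Assumptions \ref{ass:design} and \ref{ass:bounded} hold and $2\le n<N$. There are positive constants $K_1,L_*,S_*$ depending only on $(n,p,q)$, and $K_2$ depending only on $(n,N,p,q)$, such that for all $L\ge L_*$ and $S\ge S_*$,
\[
K_1\min\left\{1,\frac{\exp(K_1L^n)}{\sqrt S}\right\}\ \le\ \mathcal R(S,L)\ \le\ K_2\min\left\{1,\frac{\exp(K_2L^n)}{\sqrt S}\right\}.
\]
\end{theorem}

Uniformly consistent estimation is thus possible when $L$ is at most a small multiple of $(\log S)^{1/n}$, and impossible when $L$ is at least a large multiple of it. The lower bound does not involve $N$, so it holds both when $N=n+1$ and when clusters are very large.

The lower bound rests on the following construction. Call a finite set of compositions \emph{rigid} if, for every distribution $\Pi$ on that set and every distribution $\Pi'$ on arbitrary compositions, $Q\Pi'=Q\Pi$ implies $\Pi'=\Pi$. If both $\Pi_1$ and $\Pi_0$ are carried by rigid sets, then $\Vs=V^H$.

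\begin{proposition}\label{prop:construction}
Let $2\le n<N$, let $m\ge2$ be an integer, and let $L\ge288(n+1)^2m$. There are distributions $\Pi^+$ and $\Pi^-$ of compositions with values in $\YL$, and a composition $z^*$, such that
\begin{enumerate}
\item[(a)] the union of the supports of $\Pi^+$ and $\Pi^-$ is rigid;
\item[(b)] $\TV(Q\Pi^+,Q\Pi^-)\le2^{-m^n}$;
\item[(c)] $\Pi^-(z^*)\ge\dfrac{1}{2^{n-1}(2n+3)}$, while $\bar z\le\bar z^*-\dfrac1{4(n+1)}$ on the support of $\Pi^+$.
\end{enumerate}
\end{proposition}

By (a), exact knowledge of the distribution of the samples would reveal the distribution of whole clusters. By (b) and (c), a change of $2^{-m^n}$ in the former can create a fixed share of clusters with an unusually high mean.

The idea is as follows. We pass from $\Pi^+$ to $\Pi^-$ by a chain of exchanges of clusters. Each exchange cancels the trace that its neighbor leaves in the samples, and the mass exchanged doubles every $n+1$ links. Only the lightest link leaves a visible trace. A chain with fresh outcome values at each link would have length of order $L$. We reach length of order $L^n$ by reusing values, so that a link is recognized only by the combination of $n$ values in a sample.

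For inference one needs an estimator that is conservative, and the same construction shows what this costs. Put
\[
\kappa_n=\frac{1}{2^{n+1}(n+1)(2n+3)} .
\]

\begin{theorem}\label{thm:conservative}
Suppose Assumptions \ref{ass:design} and \ref{ass:bounded} hold and $2\le n<N$. There is a constant $K_3$, depending only on $n$, with the following property. Let $L\ge K_3(\log S)^{1/n}$, and suppose that for every $\varepsilon>0$,
\[
\sup\ \Pr\big(\widehat V<V(\Gamma)-\varepsilon\big)\to0\quad\text{as } C\to\infty,
\]
where the supremum is over populations with outcomes in $\YL$. Then $\Pr(\widehat V\ge\Vs+\kappa_n)\to1$ along some sequence of such populations.
\end{theorem}

\section{Estimators of the Sharp Bound}\label{sec:estimators}

When $2\le n<N$, the program \eqref{eq:sharp} may be infeasible at $\widehat\Lambda$, so we use its dual. For outcomes in $\YL$, let $r=\binom{L+n-1}{n}\le L^n$ be the number of possible samples, and put $\lambda_L=r\,(2\binom Nn)^{2r}$. Let $\mathcal F$ be the set of pairs of functions $(f_1,f_0)$ of a sample, bounded in absolute value by $\lambda_L$, such that
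\[
\E[f_1(x)\mid z_1]+\E[f_0(x)\mid z_0]\le(\bar z_1-\bar z_0)^2
\]
for all compositions $z_1,z_0$ with values in $\YL$. Define
\[
\widehat V_L=U(\widehat\Lambda)-\max_{(f_1,f_0)\in\mathcal F}\big\{\E_{\widehat\Lambda_1}f_1+\E_{\widehat\Lambda_0}f_0\big\}.
\]

\begin{proposition}\label{prop:upper}
Suppose Assumptions \ref{ass:design} and \ref{ass:bounded} hold.
\begin{enumerate}
\item[(a)] For every population with outcomes in $\YL$, $\E|\widehat V_L-\Vs(\Lambda)|\le K\lambda_L\sqrt{r/S}$.
\item[(b)] If $n=1$ or $n=N$, then for every population, $\E|\Vs(\widehat\Lambda)-\Vs(\Lambda)|\le K/\sqrt S$.
\end{enumerate}
\end{proposition}

Part (a) gives the upper bound in Theorem \ref{thm:rate}. Part (b) shows that the restriction $2\le n<N$ cannot be dropped. For $n=N$ its estimator is essentially that of \citet{aronow}. For $n=1$, the program \eqref{eq:sharp} minimizes the variance of a sum with given marginals, as in the theory of joint mixability \citep{wang}.

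We now let outcomes range over $[0,1]$. Call a variance bound $B$ \emph{estimable} if some estimator satisfies $\widehat B-B(\Lambda)\to0$ in probability along every sequence of populations with $C\to\infty$. This is equivalent to consistency that is uniform over populations. Define the largest gap between the sharp and oracle bounds,
\[
g_{n,N}=\max\big\{V(\Gamma')-V^H(\Gamma):\ Q\Gamma'=Q\Gamma\big\}.
\]

\begin{theorem}\label{thm:estimable}
Suppose Assumptions \ref{ass:design} and \ref{ass:bounded} hold and $2\le n<N$. Take infima over estimable variance bounds and the supremum over populations of all sizes. Then
\begin{enumerate}
\item[(a)] $\inf_B B(\Lambda)=\Vs(\Lambda)$ for every $\Lambda=Q\Gamma$;
\item[(b)] $\inf_B\sup\,\{B(\Lambda)-\Vs(\Lambda)\}=g_{n,N}\ge\kappa_n$;
\item[(c)] for every estimable bound there is another that is nowhere larger and is smaller by at least $g_{n,N}/2$ at some population.
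\end{enumerate}
\end{theorem}

Part (a) confirms that $\Vs$ is the right benchmark, since at any one population an estimable bound comes as close to it as we like. Part (b) says that no estimable bound does so at all populations. In the worst case, the sharp bound is as far out of reach as the unidentified oracle bound. For two units out of three, Remark \ref{rem:example} gives $g_{2,3}\ge1/9$. We do not determine $g_{n,N}$.

\section{Conclusion}

With fully surveyed clusters, one variance bound is both sharp and estimable at the parametric rate. Once at least two but not all units are surveyed, this fails even for equal cluster sizes and bounded outcomes. On a grid of $L$ values, the sharp bound takes $\exp(\Theta(L^n))$ clusters in the worst case. On an interval, every estimable bound can be improved and none is sharp. Tighter bounds than that of \citet{fang} exist, but a uniform guarantee of sharpness requires either very coarse outcomes or further restrictions on how they are arranged within clusters.

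\newpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proof}

\begin{proof}[Proof of Proposition \ref{prop:construction}]
Put $J=m^n$ and $M=(n+1)J+1$. For an integer $t$, let $[t]\in\{1,\dots,n+1\}$ be its residue modulo $n+1$.

\medskip\noindent\emph{Step 1: a long word over a small alphabet.}
Take a Hamiltonian path in the grid $\{0,2,\dots,2m-2\}^n$. It consists of $J-1$ axis-parallel segments of length two. Trace it in unit steps, and append an $(n+1)$st coordinate equal to minus the sum of the others. Each unit step now adds a vector $e_i-e_j$. Split it into two moves, first $+e_i$ and then $-e_j$, so that the coordinate sum is always $0$ or $1$. Allot $n+1$ consecutive times to each move, and make the move between times $t$ and $t+1$, where $t$ is the allotted time for which $[t]$ is the coordinate being changed.

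Each segment receives $4(n+1)$ consecutive times, and $4(n+1)(J-1)\ge M$. Keep the first $M$ times. We obtain $a_1,\dots,a_M\in\mathbb Z^{n+1}$ with three properties. The coordinate sum of $a_t$ is $0$ or $1$. The vectors $a_t$ and $a_{t+1}$ differ at most in coordinate $[t]$. The first $n$ coordinates of $a_t$ lie on the segment to which $t$ is allotted.

Two segments without a common endpoint are at sup-distance at least two, and two segments with a common endpoint are equal or consecutive. Therefore
\begin{equation}\label{eq:close}
\|a_t-a_{t'}\|_\infty\le1\quad\Longrightarrow\quad|t-t'|<8(n+1).
\end{equation}

For $1\le u\le M+n$, coordinate $[u]$ of $a_t$ is the same for all times $t$ with $t\le u\le t+n$. Call this number the \emph{height} $h_u$, and define the \emph{letter}
\[
w_u=\big(u\bmod 9(n+1),\ h_u\big).
\]
A letter determines $[u]$, which we call its \emph{part}. The same letter may occur at many indices $u$. Heights lie between $-n(2m-2)$ and $2m-2$, so there are at most $18(n+1)^2m$ different letters. For $1\le t\le M$, \emph{window} $t$ is the set $\{w_t,\dots,w_{t+n}\}$. It has one letter from each part, and its heights are the coordinates of $a_t$.

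Equal letters have indices that are congruent modulo $9(n+1)$, so \eqref{eq:close} implies:
\begin{enumerate}
\item[(W0)] If $\|a_t-a_{t'}\|_\infty\le1$, a letter common to windows $t$ and $t'$ has the same index in both.
\end{enumerate}
We deduce two further properties.
\begin{enumerate}
\item[(W1)] If windows $t<t'$ share at least $n$ letters, then $t'=t+1$ and the shared letters are $w_{t+1},\dots,w_{t+n}$.
\item[(W2)] Let $E$ contain one letter from each part, with heights summing to $0$ or $1$. If every $n$-element subset of $E$ lies in some window, then $E$ is a window.
\end{enumerate}
In (W1), $a_t$ and $a_{t'}$ agree in $n$ coordinates and their sums differ by at most one. So (W0) applies, and the index ranges of the two windows overlap in all the shared letters.

In (W2), let $a$ be the vector of heights of $E$, and let window $t_j$ contain the subset that omits part $j$. Then $a_{t_j}-a\in\{0,\pm e_j\}$, so (W0) applies to any two of these windows. Each letter of $E$ thus receives a single index from the subsets that contain it. Since $n\ge2$, any two letters of $E$ lie in a common subset, so their indices differ by at most $n$. The $n+1$ indices are distinct, and hence consecutive.

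\medskip\noindent\emph{Step 2: a doubling chain of arrays.}
On $\mathbb Z_4=\{0,1,2,3\}$, with addition modulo four, define
\[
\chi(b)=\ind\{b=0\}-\ind\{b=1\},\quad Z(b,b')=\ind\{b=b'\}-\ind\{b=b'+1\},\quad \psi(b)=\ind\{b\ne0\}.
\]
For an array indexed by $(b_0,\dots,b_n)$, let $\partial_i$ denote summation over $b_i$. We define arrays $A_0,\dots,A_M$ on $\mathbb Z_4^n$ and $\nu_1,\dots,\nu_M$ on $\mathbb Z_4^{n+1}$, starting from $A_0=\chi^{\otimes n}$. Call $t$ a \emph{lift} if $t=j(n+1)+1$ with $0\le j<J$, and in that case set
\[
A_t=2^j\chi^{\otimes(n-2)}\otimes Z,\qquad \nu_t(b)=A_t(b_1,\dots,b_n)\,\ind\{b_0=\psi(b_n)\}.
\]
Call every other $t\in\{1,\dots,M\}$ a \emph{push}, and set
\[
\nu_t(b)=A_{t-1}(b_0,\dots,b_{n-1})\,\ind\{b_n=\phi_t(b_0)\},\qquad A_t=\partial_0\nu_t,
\]
where $\phi_t(b)=b\bmod2$ for $t<M$, and $\phi_M(b)=0$.

A push applies $\phi_t$ to the first coordinate and moves that coordinate to the last place. The arrays $\chi$ and $Z$ sum to zero along each coordinate and pushes preserve this, so every $A_t$ sums to zero along each coordinate. The $n$ pushes after a lift reduce every coordinate modulo two and restore the original order. This reduction fixes $\chi$ and sends $Z$ to $2\chi\otimes\chi$. Hence
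\[
A_{j(n+1)}=2^j\chi^{\otimes n}\quad(0\le j\le J),\qquad A_M=0 .
\]
Also $\sum_{b':\,\psi(b')=b_0}Z(b,b')=\chi(b_0)\chi(b)$. It follows that, for lifts and pushes alike,
\begin{equation}\label{eq:chain}
\partial_n\nu_t=A_{t-1},\qquad\partial_0\nu_t=A_t,\qquad\partial_i\nu_t=0\quad(0<i<n).
\end{equation}

\medskip\noindent\emph{Step 3: placing the chain on the word.}
A \emph{symbol} is a pair consisting of a letter and an element of $\mathbb Z_4$. It inherits the part and height of its letter. There are at most $72(n+1)^2m\le L/4$ symbols. A \emph{transversal} is a set with one symbol from each part, and its \emph{faces} are its $n$-element subsets. For a function $\rho$ on transversals, let $\partial\rho(f)$ be the sum of $\rho$ over the transversals that contain the face $f$.

Write $(t,b)$ for the transversal $\{(w_{t+i},b_i):0\le i\le n\}$. By (W1), different pairs $(t,b)$ give different transversals. Define $\nu(t,b)=(-1)^{M-t+1}\nu_t(b)$, and let $\nu$ vanish on all other transversals.

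Again by (W1), a face of $(t,b)$ that omits a position $0<i<n$ occurs only in window $t$, and a face on the letters $w_{t+1},\dots,w_{t+n}$ occurs only in windows $t$ and $t+1$. So by \eqref{eq:chain}, $\partial\nu$ vanishes everywhere except on the letters $w_1,\dots,w_n$, where it equals $\pm A_0$. Thus
\begin{equation}\label{eq:trace}
\|\partial\nu\|_1=2^n .
\end{equation}

Each $\nu_t$ sums to zero, so the positive and negative parts $\nu^+$ and $\nu^-$ have the same mass $\Omega$. We have $\|\nu_t\|_1\le2^{j+n+1}$ for $j(n+1)<t\le(j+1)(n+1)$ and $0\le j<J$, and $\|\nu_M\|_1=2^{J+n}$. Therefore
\begin{equation}\label{eq:mass}
2^{J+n-1}\le\Omega\le(2n+3)\,2^{J+n-1},\qquad \nu(M,0)=-2^J .
\end{equation}

\medskip\noindent\emph{Step 4: uniqueness.}
We claim that if $\rho,\rho'$ are nonnegative functions on transversals, $\rho$ vanishes off the support of $\nu$, and $\partial\rho'=\partial\rho$, then $\rho'=\rho$.

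Let $s$ be the total height of a transversal. The function $s(s-1)$ is a sum of terms that involve at most two parts each. Since $n\ge2$, it has the same integral under $\rho'$ as under $\rho$, namely zero. It is nonnegative because $s$ is an integer. So $s\in\{0,1\}$ on the support of $\rho'$. Moreover, by nonnegativity,
\begin{enumerate}
\item[($*$)] every face of a transversal in the support of $\rho$ or $\rho'$ is a face of a transversal in the support of $\nu$.
\end{enumerate}
By (W2), $\rho'$ is therefore carried by transversals of the form $(t,b)$.

Put $\xi_t(b)=\rho'(t,b)-\rho(t,b)$ and $\xi_0=0$. The equality $\partial\rho'=\partial\rho$ gives, for $1\le t\le M$,
\begin{equation}\label{eq:xi}
\partial_i\xi_t=0\quad(0<i<n),\qquad\partial_n\xi_t=-\partial_0\xi_{t-1}.
\end{equation}
The face that omits position $1$ contains both $b_0$ and $b_n$, and occurs only in window $t$. So by ($*$), $\xi_t$ vanishes unless $b_n=\phi_t(b_0)$ when $t$ is a push, and unless $b_0=\psi(b_n)$ when $t$ is a lift.

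We show by induction that $\xi_t=0$. Suppose $\xi_{t-1}=0$, so that $\partial_n\xi_t=0$. If $t$ is a push, each sum in $\partial_n\xi_t$ has at most one nonzero term, and hence $\xi_t=0$. If $t$ is a lift, then $t+1\le M$ is a push, and
\[
\xi_t(b)=\Phi(b_1,\dots,b_n)\,\ind\{b_0=\psi(b_n)\},\qquad\Phi=\partial_0\xi_t=-\partial_n\xi_{t+1}.
\]
By \eqref{eq:xi} for $\xi_t$, the array $\Phi$ sums to zero along each of its first $n-1$ coordinates. By \eqref{eq:xi} for $\xi_{t+1}$ with $i=n-1$, it also sums to zero along its last coordinate. On the letters $w_{t+1},\dots,w_{t+n}$, the supports of $\nu_t$ and $\nu_{t+1}$ both project onto the support of $A_t$. So by ($*$), $\Phi$ vanishes off the support of $A_t$.

That support is the product of $\{0,1\}^{n-2}$ and the eight points where $Z\ne0$. Every axis-parallel line meets it in zero or two points. These pairs connect the whole support, because the eight points form a single cycle. An array on it with zero line sums is thus determined by one entry, and so $\Phi=\beta A_t$ for some number $\beta$. Then $\xi_t=\beta\nu_t$ and $0=\partial_n\xi_t=\beta A_{t-1}$. Since $A_{t-1}\ne0$, we get $\beta=0$. This proves the claim.

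\medskip\noindent\emph{Step 5: from transversals to clusters.}
Each of $[0,1/4]$ and $[3/4,1]$ contains at least $L/4$ points of $\YL$. Give the symbols distinct values in $\YL$, using $[3/4,1]$ for the $n+1$ symbols of $(M,0)$ and $[0,1/4]$ for all others. Write $N=N_1+\dots+N_{n+1}$ with $N_i\ge\lfloor N/(n+1)\rfloor\ge N/(2n+2)$. Identify a transversal with the composition that has $N_i$ copies of its symbol from part $i$. Let $\Pi^\pm=\nu^\pm/\Omega$ and $z^*=(M,0)$.

By \eqref{eq:mass}, $\Pi^-(z^*)=2^J/\Omega\ge1/(2^{n-1}(2n+3))$ and $\Pi^+(z^*)=0$. Any other transversal has a value no higher than that of $z^*$ in every part, and lower by at least $1/2$ in some part. This proves (c).

For a distribution $\Pi$ on transversals, let $\Pi_{-j}$ be its marginal on the parts other than $j$. The numbers of units sampled from the various parts are independent of the transversal, and at least one of them is zero. Conditioning on these numbers and using \eqref{eq:trace} and \eqref{eq:mass},
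\[
\TV(Q\Pi^+,Q\Pi^-)\le\max_j\TV(\Pi^+_{-j},\Pi^-_{-j})\le\frac{\|\partial\nu\|_1}{2\Omega}\le2^{-J}.
\]
This proves (b).

For (a), let $\Pi$ be carried by the support of $\nu$, and let $Q\Pi'=Q\Pi$. A sampled pair of units has the same distribution under $\Pi$ and $\Pi'$. Hence, almost surely, a composition drawn from $\Pi'$ contains only values of symbols, and never two different symbols from one part. The first two moments of its number of units from part $i$ are also determined by pairs, so this number has mean $N_i$ and variance zero. Thus $\Pi'$ is a distribution on transversals. Given that the sample has exactly one unit from each part other than $j$, its distribution is $\Pi'_{-j}$. So $\Pi'_{-j}=\Pi_{-j}$ for all $j$, which means that $\partial\Pi'=\partial\Pi$. Step 4 gives $\Pi'=\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The upper bound follows from Proposition \ref{prop:upper}(a), the inequality $r\le L^n$, and the fact that $|\Vs|\le K$.

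For the lower bound, apply Proposition \ref{prop:construction} with $m=\lfloor L/(288(n+1)^2)\rfloor$, and put $J=m^n$ and $\gamma=\Pi^-(z^*)$. Let $\Pi_0$ put mass $\gamma$ on the cluster of all ones and mass $1-\gamma$ on the cluster of all zeros. These two compositions form a rigid set, since no sample contains two different values. For $0\le\alpha\le\pi/2$, let
\[
\Pi^\alpha=\cos^2(\alpha)\,\Pi^++\sin^2(\alpha)\,\Pi^-,
\]
and let $\Gamma^\alpha$ be a coupling of $\Pi^\alpha$ and $\Pi_0$ that maximizes $\E\bar z_1\bar z_0$. By rigidity,
\[
\theta(\alpha):=V(\Gamma^\alpha)=V^H(\Gamma^\alpha)=\Vs(Q\Gamma^\alpha).
\]

By Proposition \ref{prop:construction}(c), $\E\bar z_1\bar z_0$ is at least $\gamma\bar z^*$ at $\alpha=\pi/2$, and at most $\gamma(\bar z^*-1/(4n+4))$ at $\alpha=0$. By \eqref{eq:second} and Proposition \ref{prop:construction}(b), all other terms of $V$ differ by at most $K2^{-J}$ between these endpoints. Hence
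\begin{equation}\label{eq:gap}
\theta(\pi/2)-\theta(0)\ge\frac{\gamma}{2(n+1)}-K2^{-J}\ge2\kappa_n-K2^{-J},
\end{equation}
which is at least $\kappa_n$ if $L_*$ is large.

Draw a population from $\Gamma^\alpha$ as in Lemma \ref{lem:random}, and let $P_\alpha$ be the resulting distribution of the data. The realized population $\Gamma_C$ has rigid supports in both arms, so its sharp bound equals $V^H(\Gamma_C)$. Lemma \ref{lem:random}(b) gives
\begin{equation}\label{eq:fluct}
\E_\alpha\big|\Vs(Q\Gamma_C)-\theta(\alpha)\big|\le K/\sqrt S .
\end{equation}

Let $\delta=\TV(Q\Pi^+,Q\Pi^-)\le2^{-J}$, and write $Q\Pi^\pm=(1-\delta)R^\circ+\delta R^\pm$ with probability distributions $R^\circ,R^+,R^-$. Then $Q\Pi^\alpha$ mixes these three with weights $(1-\delta,\ \delta\cos^2\alpha,\ \delta\sin^2\alpha)$. The squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ between two such weight vectors is at most $\delta(\alpha-\alpha')^2$. This distance does not increase under a common Markov kernel, is subadditive over independent observations, and is at least $\TV^2$. By Lemma \ref{lem:random}(a),
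\begin{equation}\label{eq:tv}
\TV(P_\alpha,P_{\alpha'})\le\sqrt{S2^{-J}}\;|\alpha-\alpha'| .
\end{equation}

Divide $[0,\pi/2]$ into $k=\lceil\pi\sqrt{S2^{-J}}\,\rceil$ equal intervals. By \eqref{eq:gap}, the endpoints $\alpha,\alpha'$ of one of them satisfy $\theta(\alpha')-\theta(\alpha)\ge\kappa_n/k$. By \eqref{eq:tv}, $\TV(P_\alpha,P_{\alpha'})\le1/2$. As in Le Cam's two-point method \citep[Chapter 2]{tsybakov}, integrating the triangle inequality against $\min(P_\alpha,P_{\alpha'})$ gives, for every estimator,
\[
\E_\alpha|\widehat V-\theta(\alpha)|+\E_{\alpha'}|\widehat V-\theta(\alpha')|\ge\frac{\kappa_n}{2k}.
\]
The supremum of the risk over populations is at least its average over random populations. Using \eqref{eq:fluct} and $k\le5\max\{1,\sqrt{S2^{-J}}\}$,
\[
\mathcal R(S,L)\ge\frac{\kappa_n}{4k}-\frac K{\sqrt S}\ge\frac1{\sqrt S}\left(\frac{\kappa_n}{20}\min\big\{\sqrt S,\,2^{J/2}\big\}-K\right).
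\]
For large $S_*$ and $L_*$, the first term in parentheses is at least $2K$. Since $J\ge\{L/(576(n+1)^2)\}^n$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conservative}]
Keep the notation of the previous proof, and choose $K_3$ so that $2^J\ge S^2$ for all large $S$. By \eqref{eq:tv}, $\TV(P_0,P_{\pi/2})\to0$. For a population drawn from $\Gamma^{\pi/2}$, Lemma \ref{lem:random}(b) gives $V(\Gamma_C)=\theta(\pi/2)+o_p(1)$. The hypothesis on $\widehat V$ is uniform over populations, so the event $\widehat V\ge\theta(\pi/2)-\kappa_n/2$ has probability tending to one under $P_{\pi/2}$. The same then holds under $P_0$.

By \eqref{eq:gap} and \eqref{eq:fluct}, a population drawn from $\Gamma^0$ satisfies $\widehat V\ge\Vs(Q\Gamma_C)+\kappa_n$ with probability tending to one. For each $C$, some realization of the population has a conditional probability at least as large.
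\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
By Lemma \ref{lem:variance}, $\E|U(\widehat\Lambda)-U(\Lambda)|\le K/\sqrt S$. It remains to treat $\Delta$.

(a) Every $\Gamma$ with $Q\Gamma=\Lambda$ uses only values in $\YL$. So $\Delta(\Lambda)$ is the value of a feasible and bounded linear program in $\Gamma\ge0$, with $2r$ equality constraints and costs in $[0,1]$. Multiplied by $\binom Nn$, the constraint matrix has nonnegative integer entries and column sums $2\binom Nn$.

Delete redundant rows. The program then has an optimal basis \citep{schrijver}. That is, there is a nonsingular integer submatrix $\mathsf B$ of order $k\le2r$ such that the solution of $\mathsf B^\top f=\binom Nn c_{\mathsf B}$, extended by zeros, is optimal for the dual. Here $c_{\mathsf B}$ holds the costs of the basic columns. We have $|\det\mathsf B|\ge1$, and by Hadamard's inequality every cofactor is at most $(2\binom Nn)^{k-1}$ in absolute value. Hence
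\[
\|f\|_\infty\le k\binom Nn\left(2\binom Nn\right)^{k-1}\le\lambda_L .
\]
So $\Delta(\Lambda)=\max_{\mathcal F}\{\E_{\Lambda_1}f_1+\E_{\Lambda_0}f_0\}$. Replacing $\Lambda$ by $\widehat\Lambda$ changes this maximum by at most $\lambda_L\sum_d\|\widehat\Lambda_d-\Lambda_d\|_1$. By Lemma \ref{lem:variance} and the Cauchy--Schwarz inequality, $\E\|\widehat\Lambda_d-\Lambda_d\|_1\le\sqrt{r/S_d}$.

(b) In both cases the program \eqref{eq:sharp} is feasible for every pair of distributions of samples. We claim that
\begin{equation}\label{eq:lip}
|\Delta(\Lambda)-\Delta(\Lambda')|\le2\sum_d\int_0^1|F_d(y)-F_d'(y)|\,dy ,
\end{equation}
where $F_d'$ is the distribution function of $\bar x$ under $\Lambda_d'$.

If $n=N$, then $\Delta(\Lambda)=\int_0^1(F_1^{-1}-F_0^{-1})^2$. The claim follows because the square is $2$-Lipschitz on $[-1,1]$, and the $L^1$ distance between quantile functions equals that between distribution functions.

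If $n=1$, take $\Gamma$ optimal for $\Lambda$. Pass each outcome in arm $d$ through the transition kernel of the quantile coupling of $\Lambda_d$ and $\Lambda_d'$. The new compositions $z_d'$ have a joint distribution $\Gamma'$ with $Q\Gamma'=\Lambda'$, and $\E|\bar z_d-\bar z_d'|\le\int|F_d-F_d'|$. This bounds $\Delta(\Lambda')-\Delta(\Lambda)$, and the reverse bound is symmetric.

Finally, take $\Lambda'=\widehat\Lambda$ in \eqref{eq:lip} and apply Lemma \ref{lem:variance} at each $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:estimable}]
Let $\varphi_1,\varphi_2,\dots$ be dense in the unit ball of the continuous functions of a sample, and put
\[
\dist(\Lambda,\Lambda')=\sum_d\sum_{k\ge1}2^{-k}\big|\E_{\Lambda_d}\varphi_k-\E_{\Lambda_d'}\varphi_k\big| .
\]
This metrizes weak convergence, and $\E\,\dist(\widehat\Lambda,\Lambda)\le K/\sqrt S$ by Lemma \ref{lem:variance}. The maps $Q$, $V$ and $V^H$ are weakly continuous. For $\lambda>0$ define
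\[
B_\lambda(\Lambda)=\max_{\Gamma'}\big\{V(\Gamma')-\lambda\,\dist(Q\Gamma',\Lambda)\big\}.
\]
This is a variance bound. It is $\lambda$-Lipschitz, so $B_\lambda(\widehat\Lambda)$ is uniformly consistent for it.

(a) Let $\lambda\to\infty$. Since $V$ is bounded, maximizers $\Gamma'_\lambda$ satisfy $\dist(Q\Gamma'_\lambda,\Lambda)\le K/\lambda$. Every limit point $\Gamma'$ therefore has $Q\Gamma'=\Lambda$. By compactness and $B_\lambda(\Lambda)\le V(\Gamma'_\lambda)$, we get $B_\lambda(\Lambda)\downarrow\Vs(\Lambda)$.

(b) Since $\Vs(Q\Gamma)\ge V^H(\Gamma)$,
\[
\sup\,(B_\lambda-\Vs)\le\max_{\Gamma,\Gamma'}\big\{V(\Gamma')-V^H(\Gamma)-\lambda\,\dist(Q\Gamma',Q\Gamma)\big\}.
\]
By the same compactness argument, the right side decreases to $g_{n,N}$.

For the reverse inequality, let $B$ be estimable with estimator $\widehat B$, and let $(\Gamma,\Gamma')$ attain $g_{n,N}$. Replace each outcome $y$ by $(1-\varepsilon)y+\varepsilon\eta$, with independent uniform variables $\eta$ on $[0,1]$. The resulting distributions satisfy $Q\Gamma_\varepsilon=Q\Gamma'_\varepsilon$. For populations drawn from $\Gamma'_\varepsilon$, Lemma \ref{lem:random}(b) gives $\widehat B\ge V(\Gamma'_\varepsilon)-o_p(1)$. By Lemma \ref{lem:random}(a), the same holds for populations $\Gamma_C$ drawn from $\Gamma_\varepsilon$. Hence $B(Q\Gamma_C)\ge V(\Gamma'_\varepsilon)-o_p(1)$.

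Almost surely all outcomes in $\Gamma_C$ are distinct, so in each arm its compositions are disjoint sets of $N$ values. Such a family is rigid. Indeed, any two units of a compatible cluster must carry different values from one of these sets, so the cluster is one of the sets, and its weight can be read from the distribution of one sampled unit. Therefore $\Vs(Q\Gamma_C)=V^H(\Gamma_C)=V^H(\Gamma_\varepsilon)+o_p(1)$, and
\[
\sup\,(B-\Vs)\ge V(\Gamma'_\varepsilon)-V^H(\Gamma_\varepsilon).
\]
Letting $\varepsilon\to0$ proves the equality in (b). The estimator of any estimable bound satisfies the hypothesis of Theorem \ref{thm:conservative}. So $\sup(B-\Vs)\ge\kappa_n$ for every such bound, and $g_{n,N}\ge\kappa_n$.

(c) By (b), there is a population with $B-\Vs>3g_{n,N}/4$. By the proof of (a), $B_\lambda-\Vs<g_{n,N}/4$ at that population for some $\lambda$. The bound $\min\{B,B_\lambda\}$ is estimable and has the required properties.
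\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:variance}
For every population and every function $f$ of a sample, $\E_{\widehat\Lambda_d}f$ has mean $\E_{\Lambda_d}f$ and variance at most $\Var_{\Lambda_d}(f)/S_d$.
\end{lemma}

\begin{proof}
The clusters in arm $d$ are a simple random sample of size $S_d$. Conditioning on them gives the stated mean, and the variance
\[
\frac{C-S_d}{C-1}\cdot\frac{\Var_{\Pi_d}(\E[f\mid z])}{S_d}+\frac{\E_{\Pi_d}\Var(f\mid z)}{S_d}\le\frac{\Var_{\Lambda_d}(f)}{S_d}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:random}
Form a population by drawing $C$ pairs of compositions independently from $\Gamma$ and ordering each composition uniformly at random. Let $\Gamma_C$ be the empirical distribution of the pairs.
\begin{enumerate}
\item[(a)] Given the sampling and assignment indicators, the data from different clusters are independent, and those from a cluster in arm $d$ are a draw from $Q\Pi_d$ in random order. In particular, the distribution of the data depends on $\Gamma$ only through $Q\Gamma$.
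\item[(b)] $\E|V(\Gamma_C)-V(\Gamma)|+\E|V^H(\Gamma_C)-V^H(\Gamma)|\le K/\sqrt C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the indicators are independent of the population, and any $n$ fixed positions of a randomly ordered composition form a simple random sample. For (b), both $V(\Gamma)$ and $U(Q\Gamma)$ are Lipschitz functions of a fixed number of expectations of bounded functions under $\Gamma$. Each of these is estimated with mean absolute error at most $1/\sqrt C$. As in \eqref{eq:lip}, the quantile integral in $V^H$ changes by at most $2\sum_d\int_0^1|G_{d,C}-G_d|$, where $G_{d,C}$ is the empirical distribution function of the cluster means. The expectation of this quantity is at most $2/\sqrt C$.
\end{proof}

\end{document}
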